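\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lopt}{\mathcal{L}^*}
\newcommand{\Ldnc}{\mathcal{L}_{DNC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{Deep Neural Collapse versus the Global Optimum:\\ How Large Is the Gap?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural collapse (DNC) is suboptimal in the deep unconstrained features model (DUFM) with ReLU activations and squared loss: for $K$ classes and $L$ layers, S\'uken\'ik, Lampert and Mondelli constructed a better solution of rank $\Theta(\sqrt K)$. We compare DNC with the global optimum itself. For every $L\ge\log\log K$, we prove that the optimal loss divided by the DNC loss is
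\[
\Theta\Big(K^{-\frac{L-1}{L+1}}\Big(1+\frac{\log K}{L}\Big)\Big),
\]
with absolute constants, whenever the DNC solution is non-zero. At smaller depths, our bounds differ by a factor $O((\log K)^{1/(2L+2)})$ once the last hidden layer has $2K$ neurons. The main step is a lower bound, valid at any width, which shows that the logarithm cannot be avoided. We also determine the leading constant within a factor $3/2$ when $\log\log K\ll L\ll\log K$, and exactly when $L\gg\log K$. Finally, for $L\ge\log\log K$, most layers of every optimal solution have effective rank $\Theta(1+(\log K)/L)$.
\end{abstract}

\section{Introduction}

How much does a deep network lose by giving each class its own direction? Papyan et al.\ \cite{papyan} observed that the last-layer features of a trained classifier concentrate at their class means, and that these means form a highly symmetric frame. This is called neural collapse, and its occurrence in several consecutive layers is called deep neural collapse (DNC). The usual setting for its analysis is the deep unconstrained features model (DUFM), where the input to the last $L$ layers is optimized together with the weights.

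In the DUFM with ReLU activations, DNC is optimal for two classes \cite{sml23}. S\'uken\'ik, Lampert and Mondelli \cite{slm24} showed that this fails for more classes. Their main theorem gives a solution, based on a strongly regular graph (SRG), which beats DNC for $K\ge6$, $L\ge4$ and for $K\ge10$, $L=3$. At fixed depth it satisfies
\begin{equation}\label{eq:srg}
\mathcal L_{SRG}/\Ldnc=O\big(K^{-\frac{L-3}{2(L+1)}}\big)
\end{equation}
as $K\to\infty$ with $\Ldnc<0.499$. The gain comes from the intermediate layers, which have rank $\Theta(\sqrt K)$ instead of $K$. This leaves open both the optimal loss $\Lopt$ and the rank that attains it.

We show that both are governed by the quantity
\[
\rho=1+\frac{\log K}{L}.
\]
For $L\ge\log\log K$, we replace \eqref{eq:srg} with the two-sided estimate $\Lopt/\Ldnc=\Theta(K^{-(L-1)/(L+1)}\rho)$ (Theorem~\ref{thm:main}). Its constants do not depend on the depth, the number of classes, the widths or the regularization. For smaller depths, including every fixed $L\ge2$, the power of $K$ is the same and we confine the exponent of $\rho$ to the interval $[\frac{2L}{2L+2},\frac{2L+1}{2L+2}]$ when the last hidden layer has $2K$ neurons. We do not close this interval. For large depth we also estimate the leading constant (Theorem~\ref{thm:constants}).

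The central part of the work is the lower bound. A comparison of norms explains the power of $K$, but it does not see the factor $\rho$. We obtain this factor by counting how many inputs can remain distinguishable after each layer. The same count applies to the weights of a given minimizer, and it shows that most of them have $\Theta(\rho)$ significant singular values (Theorem~\ref{thm:rank}).

\section{Related work}

\paragraph{Neural collapse.} Unconstrained features were introduced in \cite{mixon,fang}, and \cite{zhou} proves that collapse is optimal for one layer under the squared loss. Extensions concern two layers \cite{tirer}, linear layers \cite{dang}, two classes \cite{sml23} and residual architectures \cite{slm25}. The closest work is \cite{slm24}. We take from it the model and the design of the constructions: low-rank non-negative features are carried through the network, and the last ReLU restores full rank. Under cross-entropy, \cite{gk} proves that DNC is suboptimal with linear layers and, under a technical assumption, with ReLU layers.

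\paragraph{Low-rank bias.} Weight decay on linear layers induces a Schatten quasi-norm penalty \cite{ongie}. For ReLU networks, \cite{timor} bounds the average stable rank of minimum-norm solutions from above, and \cite{jacot} relates the cost per layer at infinite depth to a notion of rank for functions. In the linear model with cross-entropy, at most two singular values survive as $L\to\infty$ with $K$ fixed \cite{gk,gkt}. Theorem~\ref{thm:constants}(ii) is a counterpart for ReLU layers and squared loss. Our other results describe what happens before this limit is reached.

\paragraph{Techniques.} Our proofs combine several known tools. Covering numbers multiply under composition \cite{carl}, and sharp coverings of ellipsoids follow from those of balls \cite{rogers} by grouping the axes \cite{dpp}. Approximating a ReLU by a polynomial with controlled coefficients is a method from learning theory \cite{goel}. We bound the ReLU kernel \cite{cho} from below through entrywise powers, as in \cite{oymak,nguyen}, and select neurons by volume sampling \cite{avron}. Storing many bits in one coordinate is common in memorization constructions \cite{vardi}.

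\section{Preliminaries}

There are $K\ge2$ classes with $n$ samples each, $N=Kn$, and the labels are $Y=I_K\otimes\mathbf 1_n^T$. We write $\sigma$ for the ReLU, $\B$ for the closed Euclidean unit ball, $\norm{\cdot}_*$ for the nuclear norm, and $s_1(W)\ge s_2(W)\ge\dots$ for singular values. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $K_0$ is a sufficiently large absolute constant.

\paragraph{Deep unconstrained features model.}
\begin{definition}[\cite{slm24}]
Let $L\ge2$. The $L$-DUFM is the minimization of
\begin{equation}\label{eq:dufm}
\frac1{2N}\norm{W_L\sigma(W_{L-1}\cdots\sigma(W_1H_1)\cdots)-Y}_F^2+\sum_{l=1}^L\frac{\lambda_{W_l}}2\norm{W_l}_F^2+\frac{\lambda_{H_1}}2\norm{H_1}_F^2
\end{equation}
over $H_1\in\R^{d_1\times N}$ and $W_l\in\R^{d_{l+1}\times d_l}$, where $d_{L+1}=K$ and all regularization parameters are positive. We denote the minimum by $\Lopt$.
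\end{definition}

Throughout, we use the notation
\[
p=\frac2{L+1},\qquad \Lambda=(L+1)\Big(n\lambda_{H_1}\prod_{l=1}^L\lambda_{W_l}\Big)^{\frac1{L+1}},\qquad\rho=1+\frac{\log K}L .
\]
It suffices to consider one sample per class. A \emph{network} is a tuple $\theta=(M_1,W_1,\dots,W_L)$ with $M_1\in\R^{d_1\times K}$. Its features are $M_{l+1}=\sigma(W_lM_l)$ for $l<L$, and its output is $F=W_LM_L$. We set
\begin{equation}\label{eq:ell}
P=\norm{M_1}_F\prod_{l=1}^L\norm{W_l}_F,\qquad \ell(\theta)=\frac1{2K}\norm{F-I_K}_F^2+\frac\Lambda2P^p .
\end{equation}
Then $\Lopt=\min_\theta\ell(\theta)$, see Lemma~\ref{lem:reduction}.

\paragraph{Deep neural collapse.} In a DNC solution, the samples of each class coincide, and the class means in each layer are orthogonal and of equal norm. Its loss, computed in \cite[Appendix A.1]{slm24}, is that of the best network whose matrices are all non-negative multiples of $I_K$. Such a network has $F=tI_K$ and $P^p=Kt^p$ for some $t\ge0$, so
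\begin{equation}\label{eq:dnc}
\Ldnc=\min_{0\le t\le1}\ \tfrac12\big[(1-t)^2+\Lambda Kt^p\big].
\end{equation}
The condition $\Ldnc<1/2$ says that DNC is better than the zero solution.

\section{The optimal loss contains a logarithm of the number of classes}

\paragraph{Intuition.} If all layers are balanced, each has squared norm $P^p$. Thus, we want to fit the labels with $P$ as small as possible. Suppose that the classes are encoded in $r$ dimensions. Copying the code through one layer multiplies $P^2$ by $r$. On the other hand, $K$ points in an $r$-dimensional unit ball are at distance about $K^{-1/r}$, and separating them multiplies $P^2$ by $K^{\Theta(1/r)}$. The factor $r^LK^{\Theta(1/r)}$ is smallest when $r$ is of order $\rho$. The difficulty is to show that no use of wide non-linear layers avoids this trade-off.

\paragraph{Two low-rank solutions.} The \emph{hypercube network} labels the classes by binary strings of length about $\log_2K$. It packs up to $L$ bits into each coordinate, copies the resulting $O(\rho)$ coordinates through the layers, and unpacks them at the end. Each neuron of the last hidden layer responds to a Hamming ball. This gives an invertible $K\times K$ feature matrix, so width $K$ is enough. The \emph{spherical network} labels the classes by well-separated points on a sphere of dimension $O(\rho)$. It has a smaller cost, but uses $2K$ neurons in the last hidden layer to achieve it. The full constructions are Definitions~\ref{def:cube} and~\ref{def:sphere}.

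\paragraph{Main result.}
\begin{theorem}\label{thm:main}
Let $K,L\ge2$ and $d_l\ge K$ for all $l$. Set $\gamma=\frac{2L+1}{2L+2}$ if $d_L\ge2K$, and $\gamma=1$ otherwise. Then
\begin{equation}\label{eq:main}
c\min\big\{1,\ \Lambda K^{\frac2{L+1}}\rho^{\frac L{L+1}}\big\}\le\Lopt\le C\min\big\{1,\ \Lambda K^{\frac2{L+1}}\rho^{\gamma}\big\},
\end{equation}
and the lower bound holds for arbitrary widths. If $\Ldnc<1/2$, then
\begin{equation}\label{eq:ratio}
cK^{-\frac{L-1}{L+1}}\rho^{\frac L{L+1}}\le\frac{\Lopt}{\Ldnc}\le CK^{-\frac{L-1}{L+1}}\rho^\gamma .
\end{equation}
If $L\ge\log\log K$, then all exponents of $\rho$ in \eqref{eq:main} and \eqref{eq:ratio} can be replaced by $1$, so the bounds match up to an absolute constant.
\end{theorem}

In words, the exponent of $K$ in the true gap is more than twice the one in \eqref{eq:srg}, and a logarithmic correction is necessary. For instance, when $L=3$ the bound \eqref{eq:srg} is $O(1)$. For $d_3\ge2K$, the true ratio lies between $cK^{-1/2}(\log K)^{3/4}$ and $CK^{-1/2}(\log K)^{7/8}$.

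Since its constants are unspecified, the theorem does not replace the strict inequality of \cite{slm24} for small $K$ and $L$. It does include $L=2$. Hence the two-layer optimality of DNC, quoted in \cite{slm24} from \cite{tirer}, cannot hold for large $K$.

The lower bound has three steps. Normalize all matrices to unit Frobenius norm. First, one layer maps a ball into a union of about $e^{b/(2e)}$ balls whose radius is smaller by a factor $\sqrt b$. Thus, after $L-2$ layers, $\sqrt K$ balls of radius $(C/\rho)^{(L-2)/2}$ contain all features. Second, inside each ball we replace the last ReLU by a polynomial of degree about $\log K$. This approximates $M_L$ by a matrix of rank $K/2$, with an error smaller than the radius by a further factor $\log K$. Third, half of the labels have to be fitted through this small error, which forces $P$ to be large. The details are in Appendix~\ref{app:loss}.

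The first step is accurate enough to give leading constants.

\begin{theorem}\label{thm:constants}
Assume that $d_l\ge K$ for all $l$ and $\Ldnc<1/2$.
\begin{enumerate}
\item[(i)] Along any sequence of problems with $d_L\ge2K$, $L=o(\log K)$ and $\log\log K=o(L)$,
\[
(2e-o(1))\,K^{-\frac{L-1}{L+1}}\frac{\log K}L\le\frac\Lopt\Ldnc\le(3e+o(1))\,K^{-\frac{L-1}{L+1}}\frac{\log K}L .
\]
\item[(ii)] For all $K\ge3$ and $L\ge2$,
\[
\frac2K\,256^{-\frac1{L+1}}\le\frac\Lopt\Ldnc\le\frac2K\,(CK^6)^{\frac1{L+1}} .
\]
In particular, $\Lopt/\Ldnc=(2+o(1))/K$ when $\log K=o(L)$.
\end{enumerate}
\end{theorem}

\section{Optimal weights have logarithmic effective rank}

Our constructions have rank $O(\rho)$ in all but the last few layers. We now show that this scale appears in every optimal solution.

\begin{theorem}\label{thm:rank}
For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $K\ge K_0$, $L\ge\max\{3,\log\log K\}$, $d_l\ge K$ for all $l$, and $\Ldnc<1/2$. In every global minimizer of \eqref{eq:dufm}, at least $(1-\epsilon)(L-2)$ of the matrices $W_1,\dots,W_{L-2}$ satisfy
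\[
s_{\lceil c_\epsilon\rho\rceil}(W_l)^2\ge\frac{c_\epsilon}\rho\norm{W_l}_F^2 .
\]
\end{theorem}

In words, the number of squared singular values at or above this level is between $c_\epsilon\rho$ and $\rho/c_\epsilon$, and together they carry a constant fraction of $\norm{W_l}_F^2$. This is what we mean by effective rank $\Theta(\rho)$. In particular, the stable rank $\norm{W_l}_F^2/s_1(W_l)^2$ is at most $\rho/c_\epsilon$.

\textit{Proof sketch:} With the number of balls used above, every layer shrinks the covering radius by a factor of order at least $\sqrt\rho$. If many layers shrank it by much more, the loss would exceed the upper bound of Theorem~\ref{thm:main}. Hence most of the ellipsoids $W_l\B$ are nearly as hard to cover as their Frobenius norm allows. A volume estimate turns this into the bound on singular values. The full argument is in Appendix~\ref{app:rank}.

\section{Conclusion}

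For $L\ge\log\log K$, we have determined the optimal loss of the DUFM and its ratio to the DNC loss up to absolute constants. The low-rank bias drives most layers to effective rank of order $1+(\log K)/L$, and no lower. Two gaps remain. At fixed depth, we know the exponent of $\log K$ only within $1/(2L+2)$. For $\log\log K\ll L\ll\log K$, we know the leading constant only within the interval $[2e,3e]$.

\begin{thebibliography}{99}\small
\bibitem{avron} H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.}, 2013.
\bibitem{carl} B. Carl and I. Stephani. \emph{Entropy, Compactness and the Approximation of Operators}. Cambridge University Press, 1990.
\bibitem{cho} Y. Cho and L. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem{dang} H. Dang et al. Neural collapse in deep linear networks: from balanced to imbalanced data. \emph{ICML}, 2023.
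\bibitem{dpp} I. Dumer, M. Pinsker and V. Prelov. On coverings of ellipsoids in Euclidean spaces. \emph{IEEE Trans. Inform. Theory}, 2004.
\bibitem{fang} C. Fang, H. He, Q. Long and W. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. \emph{PNAS}, 2021.
\bibitem{gk} C. Garrod and J. Keating. The persistence of neural collapse despite low-rank bias. arXiv:2410.23169.
\bibitem{gkt} C. Garrod, J. Keating and C. Thrampoulidis. The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087.
\bibitem{goel} S. Goel, V. Kanade, A. Klivans and J. Thaler. Reliably learning the ReLU in polynomial time. \emph{COLT}, 2017.
\bibitem{jacot} A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. \emph{ICLR}, 2023.
\bibitem{mixon} D. Mixon, H. Parshall and J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619.
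\bibitem{nguyen} Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. \emph{NeurIPS}, 2020.
\bibitem{ongie} G. Ongie and R. Willett. The role of linear layers in nonlinear interpolating networks. Preprint, 2022.
\bibitem{oymak} S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem{papyan} V. Papyan, X. Y. Han and D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 2020.
\bibitem{rivlin} T. Rivlin. \emph{An Introduction to the Approximation of Functions}. Dover, 1981.
\bibitem{rogers} C. A. Rogers. Covering a sphere with spheres. \emph{Mathematika} 10:157--164, 1963.
\bibitem{slm24} P. S\'uken\'ik, C. Lampert and M. Mondelli. Neural collapse versus low-rank bias: is deep neural collapse really optimal? arXiv:2405.14468.
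\bibitem{slm25} P. S\'uken\'ik, C. Lampert and M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. \emph{NeurIPS}, 2025.
\bibitem{sml23} P. S\'uken\'ik, M. Mondelli and C. Lampert. Deep neural collapse is provably optimal for the deep unconstrained features model. \emph{NeurIPS}, 2023.
\bibitem{timor} N. Timor, G. Vardi and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. \emph{ALT}, 2023.
\bibitem{tirer} T. Tirer and J. Bruna. Extended unconstrained features model for exploring deep neural collapse. \emph{ICML}, 2022.
\bibitem{vardi} G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187.
\bibitem{zhou} J. Zhou et al. On the optimization landscape of neural collapse under MSE loss: global optimality with unconstrained features. \emph{ICML}, 2022.
\end{thebibliography}

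\appendix
\section{Proofs}

\subsection{The optimal loss contains a logarithm of the number of classes}\label{app:loss}

We first define the two solutions, then prove Theorems~\ref{thm:main} and~\ref{thm:constants}, and finally prove the auxiliary lemmas. Matrices smaller than the prescribed widths are padded with zeros.

\begin{definition}[Hypercube network]\label{def:cube}
Let $K\ge K_0$ and set
\[
h=\min\{L,\lfloor\tfrac12\log_2K\rfloor\},\qquad q=2^h,\qquad r=\lceil(\log_2K)/h\rceil,\qquad m=rh .
\]
Expanding $\lfloor K/8\rfloor$ in base $4$, write $K=\sum_{i\ge1}2^{m_i}$, where $m_1\ge m_2\ge\dots$ belong to $\{0,3,5,7,\dots\}$ and no value occurs more than seven times. Let $\tau_i=\max\{1,(m_i-1)/2\}$. Index the classes by pairs $(i,x)$ with $x\in\{0,1\}^{m_i}$, and pad $x$ with zeros to length $m$. Let $\Xi$ have columns $\xi_{i,x}$ and let $V$ have rows $v_{j,y}$, both indexed by the classes, where
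\[
\xi_{i,x}=\big(x,\ \sqrt m,\ \sqrt m\,i,\ \sqrt m\,i^2\big),\qquad
v_{j,y}=j\Big(2y-\mathbf 1,\ \frac{\tau_j-\norm y_1-mj^2}{\sqrt m},\ 2\sqrt m\,j,\ -\sqrt m\Big).
\]
Set $W_L=\sigma(V\Xi)^{-1}$. If $L=2$, set $M_1=\Xi$ and $W_1=V$. If $L\ge3$, proceed as follows.
\begin{itemize}
\item The column $(i,x)$ of $M_1$ is $(z_1,\dots,z_r,\sqrt m,\sqrt m\,i,\sqrt m\,i^2)$, where the binary digits of $z_a\in\{0,\dots,q-1\}$ are the $a$-th group of $h$ bits of $x$.
\item $W_l=I_{r+3}$ for $l\le L-3$.
\item $W_{L-2}$ has the rows $e_a-(u/\sqrt m)e_{r+1}$ for $1\le a\le r$ and $0\le u\le q-2$, followed by $e_{r+1},e_{r+2},e_{r+3}$.
\item $W_{L-1}=VD$, where $D$ is the matrix with $DM_{L-1}=\Xi$ given in the proof of Lemma~\ref{lem:cube}.
\end{itemize}
\end{definition}

\begin{definition}[Spherical networks]\label{def:sphere}
Let $r\ge2$ and $w\ge K$ be integers, and take $X,V,U$ from Lemma~\ref{lem:sphere}. In both versions, $W_L=U$.
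\begin{itemize}
\item The \emph{split} network has $M_1=X$, $W_1=(I_r,-I_r)^T$, $W_l=I_{2r}$ for $2\le l\le L-2$, and $W_{L-1}=(V,-V)$. For $L=2$, take $W_1=V$ instead.
\item The \emph{sheared} network has $M_1=AX$, $W_l=I_r$ for $l\le L-2$, and $W_{L-1}=VA^{-1}$, where $A=I_r+4\sqrt r(\mathbf 1-e_1)e_1^T$.
\end{itemize}
\end{definition}

We have $\sigma(X)-\sigma(-X)=X$, and $AX$ is entrywise non-negative. Hence both networks have $M_L=\sigma(VX)$ and $F=I_K$. The operator norms of $A$ and $A^{-1}$ are at most $1+4r$. With $\omega=w/(w-K+1)$, Lemma~\ref{lem:sphere} therefore gives
\begin{equation}\label{eq:sphcost}
P_{\rm split}^2\le C\omega\,2^Lr^{L+\frac12}K^{2+\frac3{r-1}},\qquad
P_{\rm sheared}^2\le C\omega\,r^{L+\frac92}K^{2+\frac3{r-1}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound.} By Lemma~\ref{lem:reduction}, any network with $F=I_K$, together with the zero network, gives
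\begin{equation}\label{eq:upper}
\Lopt\le\tfrac12\min\{1,\Lambda P^p\}.
\end{equation}
For $K<K_0$, identity matrices give $P^p=K\le C$. Let $K\ge K_0$. Lemma~\ref{lem:cube} proves the bound with $\gamma=1$. If $d_L\ge2K$, take the split network with $w=2K$ and $r=1+\lceil(\log K)/L\rceil$. Then $\omega\le2$, $r\le2\rho$, $2r\le K$ and $K^{3/(r-1)}\le e^{3L}$. Thus \eqref{eq:sphcost} gives $P^p\le CK^p\rho^{(2L+1)/(2L+2)}$.

\textbf{Lower bound.} Fix a network. We may assume $P>0$, since otherwise $\ell=1/2$. As $\norm F_F\le P$, we have $\ell\ge1/8$ if $P\le1/2$, and $\ell\ge\Lambda/4$ otherwise. This settles $K<K_0$.

For $K\ge K_0$, set $\beta=(\log K)/(2L)$ and $k=\lfloor(\log K)/20\rfloor\ge c\rho$. By Lemma~\ref{lem:cover}, each $W_l\B$ is covered by $Q_l\le e^\beta$ balls of radius $\eta_l\norm{W_l}_F$, with $\eta_l^2\le C/\rho$. Moreover, $64^k\prod_{l\le L-2}Q_l\le K^{0.71}\le K/2$. Lemma~\ref{lem:lower} gives
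\[
\ell\ge\min\Big\{\frac14,\ \frac\Lambda2\big(cK^2\rho^2(\rho/C)^{L-2}\big)^{\frac1{L+1}}\Big\}\ge c\min\big\{1,\Lambda K^p\rho^{\frac L{L+1}}\big\}.
\]

\textbf{Comparison with DNC.} If $\Ldnc<1/2$, then \eqref{eq:dnc} and \eqref{eq:scalar} imply
\begin{equation}\label{eq:dncbounds}
\Lambda K<8^p\le4,\qquad 8^{-p}\frac{\Lambda K}2\le\Ldnc\le\frac{\Lambda K}2 .
\end{equation}
In particular, $\Lambda K^p\rho\le4K^{-1/3}(1+\log K)\le C$. We can therefore drop the minima in \eqref{eq:main} and divide by $\Ldnc$, which gives \eqref{eq:ratio}. Finally, $L\ge\log\log K$ implies $\rho\le1+e^L\le e^{L+1}$, so $\rho^{L/(L+1)}\ge\rho/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constants}]
\textbf{Part (i).} Let $\alpha=(\log K)/L$. The assumptions give $\alpha\to\infty$, $L\to\infty$ and $\alpha^{1/L}\to1$. By \eqref{eq:dncbounds}, $\Ldnc=(1+o(1))\Lambda K/2$.

For the upper bound, take the sheared network with $w=2K$ and $r=1+\lceil3\alpha\rceil$. By \eqref{eq:sphcost}, $P^2\le Cr^{L+9/2}K^2e^L$. Hence $P^p\le(3e+o(1))\alpha K^p$, and we apply \eqref{eq:upper}.

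For the lower bound, fix $\epsilon\in(0,1)$ and use Lemma~\ref{lem:cover} with $b=2e(1-\epsilon)\alpha$ in every layer. Then $\prod_{l\le L-2}Q_l\le K^{1-\epsilon+o(1)}$, so eventually Lemma~\ref{lem:lower} applies with $k=1$. It gives
\[
\Lopt\ge\min\Big\{\frac14,\ \frac\Lambda2(cK)^pb^{\frac{L-2}{L+1}}\Big\}.
\]
The second term equals $(1+o(1))\Lambda K^pb/2$, and it tends to zero since $\Lambda K\le4$. Divide by $\Ldnc$ and let $\epsilon\to0$.

\textbf{Part (ii).} The sheared network with $r=2$ and $w=K$ has $P^2\le C2^LK^6$. With \eqref{eq:upper} and \eqref{eq:dncbounds}, this gives the upper bound.

For the lower bound, fix a network and let $t=2^{-(L-1)/2}P$. By Lemma~\ref{lem:second}, $s_2(F)\le t$. Since $\tr F\le\sum_is_i(F)$,
\[
\norm{F-I_K}_F^2\ge\sum_i(s_i(F)-1)^2\ge(K-1)\sigma(1-t)^2 .
\]
As $P^p=2^{1-p}t^p$, inequality \eqref{eq:scalar} gives $\ell\ge\min\{\frac{K-1}{2K},16^{-p}\Lambda\}$. By \eqref{eq:dncbounds}, $16^{-p}\Lambda<\frac1K\le\frac{K-1}{2K}$. Hence $\Lopt\ge16^{-p}\Lambda\ge\frac2K16^{-p}\Ldnc$.
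\end{proof}

We turn to the auxiliary lemmas, starting with those for the lower bounds.

\begin{lemma}\label{lem:reduction}
We have $\Lopt=\min_\theta\ell(\theta)$, and the weights of any minimizer of \eqref{eq:dufm} are the weights of a minimizer of $\ell$. Furthermore, for all $a>0$ and $t\ge0$,
\begin{equation}\label{eq:scalar}
\sigma(1-t)^2+at^p\ge\min\{1,8^{-p}a\}.
\end{equation}
\end{lemma}
\begin{proof}
For fixed weights, \eqref{eq:dufm} is a constant plus a sum over the columns of $H_1$. Replacing each column with the best column of its class does not increase the objective, and gives $H_1=M_1\otimes\mathbf 1_n^T$. The fit term is then the one in \eqref{eq:ell}. By the AM--GM inequality, the penalty is at least $\Lambda P^p/2$. Conversely, if $P>0$, we can rescale the $L+1$ matrices by positive factors with product $1$ so that AM--GM is an equality, and this preserves $F$. If $P=0$, then $\ell=1/2$ is the loss of the zero solution.

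Inequality \eqref{eq:scalar} is clear for $t\ge1/8$. For $t\le1/8$ we have $t^p\ge t^{2/3}\ge2t$, so the left side is at least $\min\{1,a\}(1-2t+t^p)\ge\min\{1,a\}$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\norm W_F\le1$ and $b\ge2$. Then $W\B$ is covered by at most $\exp(\frac b{2e}+C\sqrt b\log^2b)$ balls of radius $b^{-1/2}$. Consequently, for each $\beta\ge0$ it is covered by at most $e^\beta$ balls of radius $C/\sqrt{1+\beta}$.
\end{lemma}
\begin{proof}
We use Rogers' theorem \cite{rogers}: a ball of radius $R\ge1$ in $\R^d$ is covered by at most $Cd^{5/2}R^d$ unit balls. It is stated there for $d\ge9$; for $d\le8$, the volume bound $(3R)^d$ suffices.

Let $\tau=b^{-1/2}$ and $b'=(1+\tau)b$. Let $s_i$ be the singular values of $\sqrt{b'}\,W$, so $\sum_is_i^2\le b'$. We need to cover $\{(s_iu_i)_i:\norm u\le1\}$ by balls of radius $\sqrt{1+\tau}$. Partition the coordinates into
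\[
S_0=\{i:s_i\le1\},\qquad S_j=\{i:e^{(j-1)\tau}<s_i\le e^{j\tau}\},\quad1\le j\le J=\Big\lceil\frac{\log b'}{2\tau}\Big\rceil .
\]
Given $u$, let $r_j^2$ be the least positive multiple of $\tau/J$ that is at least $\norm{u_{S_j}}^2$. There are at most $\lceil J/\tau\rceil^J$ profiles $(r_1,\dots,r_J)$.

Fix a profile. A non-empty block $(s_iu_i)_{i\in S_j}$ lies in a ball of radius $e^{j\tau}r_j$, which we cover by $C|S_j|^{5/2}e^{j\tau|S_j|}$ balls of radius $r_j$. Take all combinations of their centers, with zeros on $S_0$. For any $u$ with this profile, the squared distance from $(s_iu_i)_i$ to one of these points is at most $\norm{u_{S_0}}^2+\sum_jr_j^2\le1+\tau$.

At most $b'$ of the $s_i$ exceed $1$, and $\log s\le s^2/(2e)$. Hence
\[
\sum_{j\ge1}j\tau|S_j|\le\sum_{s_i>1}(\log s_i+\tau)\le\frac{b'}{2e}+\tau b'\le\frac b{2e}+C\sqrt b .
\]
The other factors add at most $J\log(Cb'^{5/2}\lceil J/\tau\rceil)\le C\sqrt b\log^2b$ to the logarithm of the number of balls.

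For the last claim, the bound just proved is at most $e^{C_0b}$ for an absolute constant $C_0$. Take $b=\beta/C_0$ if $\beta\ge2C_0$, and a single unit ball otherwise.
\end{proof}

\begin{lemma}\label{lem:last}
Let $x_1,\dots,x_K$ lie in a union of $Q$ balls of radius $\delta>0$. Let $\norm V_F\le1$ and $\sum_j\alpha_j^2\le1$, and let $M$ have columns $\alpha_j\sigma(Vx_j)$. For each integer $k\ge1$, there is a matrix $M'$ of rank at most $64^kQ$ with $\norm{M-M'}_F\le C\delta/k$.
\end{lemma}
\begin{proof}
Assign each $x_j$ to one ball containing it, with center $o$, and write $x_j=o+\delta z_j$. Write the $i$-th row of $V$ as $\nu_iv_i$ with $\norm{v_i}=1$, and ignore zero rows. Then
\[
M_{ij}=\alpha_j\nu_i\,\sigma(\langle v_i,o\rangle)+\delta\alpha_j\nu_i\,g_{i,o}(\langle v_i,z_j\rangle),\qquad
g_{i,o}(t)=\frac{\sigma(\langle v_i,o\rangle+\delta t)-\sigma(\langle v_i,o\rangle)}\delta .
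\]
The first summand defines a matrix of rank at most $Q$.

Jackson's theorem \cite{rivlin} states that a $1$-Lipschitz function on $[-1,1]$ is uniformly within $6/k$ of a polynomial of degree at most $k$. Replace each $g_{i,o}$ by such a polynomial $\sum_{u\le k}a_{i,o,u}t^u$. This changes the second summand by at most $6\delta/k$ in Frobenius norm. Call the resulting matrix $S$.

Since $g_{i,o}(0)=0$, each polynomial is bounded by $7$ on $[-1,1]$, so its Chebyshev coefficients are at most $14$ in absolute value. By the three-term recurrence, the monomial coefficients of the $u$-th Chebyshev polynomial are at most $3^u$ in absolute value. Thus $|a_{i,o,u}|\le C3^k$.

The part of $S$ belonging to one ball $o$ and one degree $u$ has entries
\[
\delta\,\big\langle\nu_ia_{i,o,u}v_i^{\otimes u},\ \alpha_jz_j^{\otimes u}\big\rangle .
\]
It is a product of two matrices with Frobenius norms at most $C\delta3^k$ and $(\sum_{j\text{ in }o}\alpha_j^2)^{1/2}$, and the product of these numbers bounds its nuclear norm. Summing over $u$ and $o$ and using Cauchy--Schwarz,
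\[
\norm S_*\le C\delta(k+1)3^k\sqrt Q\le C\delta4^k\sqrt Q .
\]
Keep the $R=k^216^kQ$ largest singular values of $S$. The squared error is $\sum_{i>R}s_i(S)^2\le\norm S_*^2/R\le C\delta^2/k^2$. The total rank is at most $Q+R\le64^kQ$.
\end{proof}

\begin{lemma}\label{lem:lower}
Consider a network with $P>0$. Suppose that, for $1\le l\le L-2$, the set $W_l\B$ is covered by $Q_l$ balls of radius $\eta_l\norm{W_l}_F$. Let $k\ge1$ be an integer with $64^k\prod_lQ_l\le K/2$. Then
\[
\ell\ge\min\Big\{\frac14,\ \frac\Lambda2\Big(\frac{cKk}{\prod_l\eta_l}\Big)^p\Big\}.
\]
\end{lemma}
\begin{proof}
Divide each of $M_1,W_1,\dots,W_L$ by its Frobenius norm, and mark the normalized matrices and their features with a bar. By homogeneity, $F=P\bar W_L\bar M_L$. Write the columns of $\bar M_1$ as $\alpha_ju_j$, with $u_j\in\B$, $\alpha_j\ge0$ and $\sum_j\alpha_j^2=1$.

The matrix $\bar W_l$ maps any ball of radius $t$ into $Q_l$ balls of radius $\eta_lt$. As $\sigma$ is $1$-Lipschitz, so does the map $x\mapsto\sigma(\bar W_lx)$. By induction, the images $x_j$ of the $u_j$ after $L-2$ layers lie in $\prod_lQ_l$ balls of radius $\delta=\prod_l\eta_l$. The columns of $\bar M_L$ are $\alpha_j\sigma(\bar W_{L-1}x_j)$. Lemma~\ref{lem:last} gives $\bar M_L=M'+E$, where $M'$ has rank at most $K/2$ and $\norm E_F\le\varepsilon:=C\delta/k$.

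Let $\Pi$ be the orthogonal projection onto $\ker M'$, which has dimension $K'\ge K/2$. Then $\tr(F\Pi)=P\tr(\bar W_LE\Pi)\le P\varepsilon$, and so
\[
\sqrt{K'}\,\norm{I_K-F}_F\ge\tr((I_K-F)\Pi)\ge K'-P\varepsilon .
\]
With $t=2P\varepsilon/K$, this gives $\norm{I_K-F}_F^2\ge\frac K2\sigma(1-t)^2$. Therefore
\[
\ell\ge\frac14\Big[\sigma(1-t)^2+2\Lambda\Big(\frac K{2\varepsilon}\Big)^pt^p\Big],
\]
and \eqref{eq:scalar} completes the proof.
\end{proof}

The next lemma uses the idea behind the two-class result of \cite{sml23}: a ReLU layer offers no advantage over a linear one on two non-negative inputs.

\begin{lemma}\label{lem:second}
Every network satisfies $s_2(F)\le2^{-(L-1)/2}P$.
\end{lemma}
\begin{proof}
Let $\norm{x\wedge y}$ be the area of the parallelogram spanned by $x,y$. A linear map $W$ multiplies areas by at most $s_1(W)s_2(W)\le\frac12\norm W_F^2$. We claim that, for entrywise non-negative $x,y$, also
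\[
\norm{\sigma(Wx)\wedge\sigma(Wy)}\le\tfrac12\norm W_F^2\norm{x\wedge y}.
\]
If $x,y$ are dependent, both sides vanish. Otherwise, normalize them to unit length and let $\kappa=\langle x,y\rangle\in[0,1)$. The least squared norm of a vector having inner products $a,b$ with $x,y$ is $(a^2+b^2-2\kappa ab)/(1-\kappa^2)$. This does not increase when $(a,b)$ is replaced by $(\sigma(a),\sigma(b))$. Row by row, we obtain $W'$ with $\norm{W'}_F\le\norm W_F$, $W'x=\sigma(Wx)$ and $W'y=\sigma(Wy)$. The claim follows from the linear case.

Let $\mu_i$ and $f_i$ be the columns of $M_1$ and $F$. Columns $i,j$ of $M_2$ span an area of at most $\norm{W_1}_F^2\norm{\mu_i}\norm{\mu_j}$. Applying the claim to $W_2,\dots,W_{L-1}$ and the linear bound to $W_L$, we get
\[
\norm{f_i\wedge f_j}\le2^{-(L-1)}\norm{\mu_i}\norm{\mu_j}\prod_l\norm{W_l}_F^2 .
\]
Hence $s_2(F)^4\le\sum_{i<j}s_i(F)^2s_j(F)^2=\sum_{i<j}\norm{f_i\wedge f_j}^2\le4^{-(L-1)}P^4$.
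\end{proof}

The last three lemmas concern the constructions. We write $\dist$ for the Hamming distance.

\begin{lemma}\label{lem:hamming}
Let $m=2j+3$ with $j\ge0$ an integer. The matrix $T_m$ with entries $\sigma(j+1-\dist(x,y))$, for $x,y\in\{0,1\}^m$, is invertible and satisfies $\norm{T_m^{-1}}_F^2\le Cm$.
\end{lemma}
\begin{proof}
The characters of the cube form an orthogonal eigenbasis. Writing $[z^i]$ for the coefficient of $z^i$, a character of weight $k$ has eigenvalue
\[
\mu_k=\sum_{i\le j}(j+1-i)\,[z^i](1-z)^k(1+z)^{m-k}=[z^j](1-z)^{k-2}(1+z)^{m-k}.
\]
For $k\le1$, both factors have non-negative coefficients, so $\mu_k\ge\binom{2j+2}j\ge2^j$. For $k\ge2$, let $a=k-2$ and $b=m-k$, so that $a+b=2j+1$. Substituting $z=e^{2\mathrm i\phi}$, with $\phi$ uniform on $[0,2\pi]$, gives
\[
|\mu_k|=2^{2j+1}\big|\E[\sin^a\phi\,\cos^b\phi\,(\cos\phi+\mathrm i\sin\phi)]\big| .
\]
One of the two terms has two odd exponents and mean zero. The other is $\sin^{2u}\phi\cos^{2v}\phi$ with $u+v=j+1$, up to a unit factor. Its mean is symmetric in $u,v$, so by AM--GM it is at least $\E|\sin\phi\cos\phi|^{j+1}$. Hence $|\mu_k|\ge2^j\,\E|\sin2\phi|^{j+1}\ge c2^j/\sqrt{j+1}$. Summing $\mu_k^{-2}$ over the $2^{2j+3}$ characters proves the claim.
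\end{proof}

\begin{lemma}\label{lem:cube}
The hypercube network is well defined, has widths at most $K$, and satisfies $F=I_K$ and $P^p\le CK^p\rho$.
\end{lemma}
\begin{proof}
By direct expansion,
\[
\langle v_{j,y},\xi_{i,x}\rangle=j\big(\tau_j-\dist(x,y)-m(i-j)^2\big).
\]
As $\tau_j\le m$, this is non-positive for $i\ne j$. Thus $\sigma(V\Xi)$ is block diagonal with blocks $iT_{m_i}$, where $T_0=(1)$. By Lemma~\ref{lem:hamming} it is invertible, and $\norm{W_L}_F^2\le Cm\sum_ii^{-2}\le Cm$. Both $\norm{\xi_{i,x}}^2$ and $\norm{v_{i,x}}^2$ are at most $Cmi^6$, and $2^{m_i}\le CK2^{-i/7}$. Therefore $\norm\Xi_F^2,\norm V_F^2\le CKm$.

Let $L\ge3$. The matrix $M_1$ is non-negative, so the identity layers preserve it. A column of $M_{L-1}$ consists of the numbers $\sigma(z_a-u)$ and the last three coordinates of $\xi_{i,x}$. Each binary digit of $z\in\{0,\dots,q-1\}$ is a $\{0,1\}$-valued function $f$ with $f(0)=0$. Setting $f(-1)=0$, we have
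\[
f(z)=\sum_{u=0}^{q-2}\big(f(u+1)-2f(u)+f(u-1)\big)\sigma(z-u).
\]
This defines $D$ with $DM_{L-1}=\Xi$. It is block diagonal, with one block $I_3$ and $r$ blocks of size $h\times(q-1)$ whose entries lie in $[-2,2]$. Hence its operator norm is at most $2q$. It follows that $M_L=\sigma(V\Xi)$ and $F=I_K$. Using $m\le rq$,
\[
\norm{M_1}_F^2\le CKrq^2,\quad\norm{W_{L-2}}_F^2\le Crq^3,\quad\norm{W_{L-1}}_F^2\le CKrq^3,\quad\norm{W_L}_F^2\le Crq .
\]
Together with the $L-3$ identity layers, this gives $P^2\le CK^2q^9(r+3)^{L+1}$. For $L=2$, we have $F=I_K$ and $P^2\le CK^2m^3$, so the same bound holds.

Since $q\le2^L$ and $r\le C\rho$, we get $P^p\le CK^p\rho$. The last hidden layer has width $K$. The other widths are at most $rq+3\le C\sqrt K\log K$, which is at most $K$ for $K\ge K_0$.
\end{proof}

\begin{lemma}\label{lem:sphere}
Let $r\ge2$ and $w\ge K$. There are $X\in\R^{r\times K}$, $V\in\R^{w\times r}$ and $U\in\R^{K\times w}$ such that the columns of $X$ are unit vectors with first coordinate at least $1/(4\sqrt r)$, and
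\[
U\sigma(VX)=I_K,\qquad\norm U_F^2\norm V_F^2\le C\,\frac w{w-K+1}\,r^{5/2}K^{1+\frac3{r-1}} .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: The points.} Let $j=\lceil\frac r2(16K)^{2/(r-1)}\rceil\le CrK^{2/(r-1)}$. For independent uniform unit vectors $x,x'\in\R^r$,
\[
\E\langle x,x'\rangle^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{2i+r}\le\exp\Big(-\sum_{i=0}^{j-1}\frac{r-1}{2i+r}\Big)\le\Big(\frac r{2j+r}\Big)^{\frac{r-1}2}\le\frac1{16K}.
\]
Also, $\Pr(|x_1|\le t)\le t\sqrt r$. Indeed, the density of $x_1$ is at most $\sqrt{r/(2\pi)}$ for $r\ge3$, and $\frac2\pi\arcsin t\le t$ covers $r=2$.

Draw $2K$ such vectors. Call $x$ bad if $|x_1|<1/(4\sqrt r)$, or if the sum of $\langle x,x'\rangle^{2j}$ over the other vectors exceeds $1/2$. Each event has probability at most $1/4$, so some outcome has at most $K$ bad vectors. Keep $K$ of the others and flip their signs to make the first coordinates positive. These are the columns of $X$.

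\textbf{Step 2: The kernel.} Let $v$ be uniform on the sphere of radius $\sqrt r$, and let $G=\E[\sigma(X^Tv)\sigma(X^Tv)^T]$. By homogeneity, $G$ is the same for a standard Gaussian $v$. Hence, by \cite{cho}, $G$ is obtained by applying
\[
\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}
\]
entrywise to $X^TX$. We have $\kappa(0),\kappa'(0)>0$ and $\kappa''(t)=1/(2\pi\sqrt{1-t^2})$. Thus $\kappa(t)=\sum_ia_it^i$ on $[-1,1]$, with all $a_i\ge0$ and $a_{2i}\ge ci^{-5/2}$ for $i\ge1$.

Every entrywise power of $X^TX$ is positive semidefinite. A power of order at least $2j$ has unit diagonal and absolute off-diagonal row sums at most $1/2$, so it dominates $I_K/2$. Therefore $G\succeq cj^{-3/2}I_K$, and
\[
\tr G^{-1}\le Cr^{3/2}K^{1+\frac3{r-1}} .
\]

\textbf{Step 3: The neurons.} Let the rows of $V$ be $w$ independent copies of $v$, and let $\Sigma=\sigma(VX)^T\sigma(VX)$. By the Cauchy--Binet formula, a principal minor of $\Sigma$ of order $k$ has expectation $w!/(w-k)!$ times the corresponding minor of $G$. Using $k=K$ and $k=K-1$, we get
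\[
\E[\tr\adj\Sigma-\zeta\det\Sigma]=0,\qquad\zeta=\frac{\tr G^{-1}}{w-K+1}.
\]
The expression in brackets is non-negative when $\det\Sigma=0$, and $\det\Sigma>0$ has positive probability. So some outcome has $\det\Sigma>0$ and $\tr\Sigma^{-1}\le\zeta$. Take $U=\Sigma^{-1}\sigma(VX)^T$. Then $U\sigma(VX)=I_K$, $\norm U_F^2\le\zeta$ and $\norm V_F^2=wr$.
\end{proof}

\subsection{Optimal weights have logarithmic effective rank}\label{app:rank}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
\textbf{Step 1: Most layers have a large covering radius.} By Lemma~\ref{lem:reduction}, the given weights belong to a network with $\ell=\Lopt$. By Theorem~\ref{thm:main} and \eqref{eq:dncbounds}, $\ell\le C\Lambda K^p\rho<1/4$ for $K\ge K_0$. In particular, $P>0$.

Let $\beta=(\log K)/(2L)=(\rho-1)/2$ and $\bar W_l=W_l/\norm{W_l}_F$. Let $\eta_l>0$ be the least radius for which at most $e^\beta$ balls cover $\bar W_l\B$; it exists by compactness. By Lemma~\ref{lem:cover}, $\rho\eta_l^2\le C_1$ for an absolute constant $C_1$. Lemma~\ref{lem:lower} with $k=1$, combined with the upper bound on $\ell$, gives $\prod_{l\le L-2}\eta_l^{-2}\le(C\rho)^{L+1}$. Since $\rho\le e^{L+1}$ and $L+1\le4(L-2)$,
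\[
\prod_{l=1}^{L-2}\frac{C_1}{\rho\eta_l^2}\le C_1^{L-2}C^{L+1}\rho^3\le C_2^{L-2}
\]
for an absolute constant $C_2>1$. All factors on the left are at least $1$, so at most $\epsilon(L-2)$ of them exceed $C_2^{1/\epsilon}$. The other layers satisfy $\eta_l^2\ge a_\epsilon/\rho$, where $a_\epsilon=C_1C_2^{-1/\epsilon}$.

\textbf{Step 2: From covering radius to singular values.} Fix such a layer, and write $\eta=\eta_l$ and $s_i=s_i(\bar W_l)$. Let $j$ be the number of $s_i$ greater than $\eta/2$. Since $\eta\le s_1$, we have $j\ge1$. The ellipsoid $\mathcal E$ spanned by the $j$ longest axes of $\bar W_l\B$ contains the $j$-dimensional ball of radius $\eta/2$. Take a maximal $\eta/2$-separated subset of $\mathcal E$. The balls of radius $\eta/4$ around its points have disjoint interiors and lie in $\frac32\mathcal E$. By comparing volumes and using $\sum_is_i^2=1$, the subset has at most
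\[
\prod_{i\le j}\frac{6s_i}\eta\le\Big(\frac6{\eta\sqrt j}\Big)^j\le\exp\Big(\frac{6\sqrt j}\eta\Big)
\]
points. The remaining semi-axes are at most $\eta/2$, so the balls of radius $\eta/\sqrt2$ around these points cover $\bar W_l\B$. By the minimality of $\eta$, there are more than $e^\beta$ of them. Hence
\[
j\ge\frac{\beta^2\eta^2}{36}\ge\frac{a_\epsilon(\rho-1)^2}{144\rho}.
\]
Using this for $\rho\ge2$, and $j\ge1$ for $\rho<2$, we get $j\ge c_\epsilon\rho$ with $c_\epsilon=\min\{1/2,a_\epsilon/576\}$. Therefore $s_{\lceil c_\epsilon\rho\rceil}^2\ge s_j^2>\eta^2/4\ge c_\epsilon/\rho$.
\end{proof}

\end{document}
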